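# Fastest Mixing Markov Chain of Degree 3, 4, or 6 on a Surface

Claude

*Autonomous unpublished manuscript*

We ask how fast a symmetric Markov chain on $n$ states can mix if its transitions must be drawn, without crossings, on a given closed surface. In this note we find the answer, to first order in $1/n$, when each state has at most three, four, or six neighbors. The best spectral gap is then asymptotic to $\Lambda_1/(3\sqrt3\,n)$, $\Lambda_1/(4n)$, or $\Lambda_1/(2\sqrt3\,n)$, where $\Lambda_1$ is the supremum of the first nonzero Laplace eigenvalue over all metrics of unit area on the surface. The same holds for every higher eigenvalue. For the other degree bounds above four, and for unrestricted degree, our asymptotic upper and lower bounds differ by less than 11 percent.

Let $P$ be a symmetric stochastic $n\times n$ matrix with eigenvalues $1=\lambda_1(P)\ge\cdots\ge\lambda_n(P)$. The chain approaches the uniform distribution at a rate governed by

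$$\mu(P)=\max\{\lambda_2(P),\,-\lambda_n(P)\}.$$

On a fixed graph, minimizing $\mu$ is a convex problem [3]. On a path the minimum is $\cos(\pi/n)$, by a theorem of Boyd, Diaconis, Sun, and Xiao [2]. Here we choose the graph as well as the probabilities.

Fix a closed connected surface $\Sigma$, orientable or not. The graph of $P$ joins distinct nodes $i$ and $j$ when $P_{ij}>0$. We call $P$ a *chain on* $\Sigma$ if this graph can be drawn on $\Sigma$ without crossings. The chain has *degree at most* $d$ if no node has more than $d$ neighbors.

A Riemannian metric on $\Sigma$ has Laplace eigenvalues $0=\nu_0<\nu_1\le\nu_2\le\cdots$. For $k\ge1$ we set

$$\Lambda_k=\Lambda_k(\Sigma)=\sup\ \nu_k\cdot\operatorname{area}(\Sigma),$$

with the supremum taken over all smooth metrics. These numbers are finite [20], [13], [6]. We also set

$$\kappa_d=\frac1d\cot\frac{\pi}{d},$$

which increases to $1/\pi$ as $d$ grows. We show that, for $d=3$, $4$, or $6$ and every fixed $k$,

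$$\lim_{n\to\infty}\ \max_P\ n\,\bigl(1-\lambda_{k+1}(P)\bigr)=\kappa_d\,\Lambda_k(\Sigma), \tag{1}$$

where $P$ ranges over the $n$-state chains on $\Sigma$ of degree at most $d$. For these $d$, the fastest mixing chain has $\mu=1-(\kappa_d\Lambda_1+o(1))/n$. The table lists $\kappa_d\Lambda_1$ for four surfaces.

| Surface | $\Lambda_1$ | $d=3$ | $d=4$ | $d=6$ |
|---|---|---|---|---|
| sphere [7] | $8\pi$ | $8\pi/(3\sqrt3)$ | $2\pi$ | $4\pi/\sqrt3$ |
| projective plane [14] | $12\pi$ | $4\pi/\sqrt3$ | $3\pi$ | $2\sqrt3\,\pi$ |
| torus [15] | $8\pi^2/\sqrt3$ | $8\pi^2/9$ | $2\pi^2/\sqrt3$ | $4\pi^2/3$ |
| orientable, genus two [16] | $16\pi$ | $16\pi/(3\sqrt3)$ | $4\pi$ | $8\pi/\sqrt3$ |

On the sphere $\Lambda_k=8\pi k$ [8], so for planar chains (1) is explicit for all $k$. The path has degree two, and $\kappa_2=0$, in keeping with its gap of order $1/n^2$.

We also prove a bound with no error term. Suppose that $d\ge3$ and that all entries of $P$ are multiples of $1/d$, as they are for the simple random walk on a $d$-regular graph. If $\Lambda_k<4\pi n$, then

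$$\lambda_{k+1}(P)\ \ge\ \frac{2\sin^2\bigl(\pi/d-\Lambda_k/(4dn)\bigr)}{\sin^2(\pi/d)}-1. \tag{2}$$

With $k=1$ on the sphere, equality holds for all five Platonic solids. The walks on the tetrahedron, cube, dodecahedron, octahedron, and icosahedron have $\lambda_2=-1/3$, $1/3$, $\sqrt5/3$, $0$, and $1/\sqrt5$. Letting $d\to\infty$ will show that every chain on $\Sigma$, of any degree, satisfies

$$1-\lambda_{k+1}(P)\le\frac{\Lambda_k}{\pi n}\qquad(1\le k<n). \tag{3}$$

The order of magnitude in these bounds was known. Spielman and Teng [19] proved that a planar graph of maximum degree $d$ has algebraic connectivity at most $8d/n$, and their argument gives $1-\lambda_2(P)\le8/n$ for planar chains (see [18]). This is the case of (3) with $k=1$ on the sphere. Higher genus and higher eigenvalues were treated in [9] and [10]. Amini and Cohen-Steiner [1] then found the correct order $(g+k)/n$ for graphs of bounded degree and genus $g$. Bounds of that kind have recently been carried over to optimally weighted chains [12] and to Steklov eigenvalues [21]. These extensions hold up to constant factors, and we are not aware of an earlier result that identifies the discrete optimum with $\Lambda_k$ on a general surface.

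Our upper bounds follow the Burger–Brooks transfer method, as used in [1]: build a surface from the graph and average its eigenfunctions. What is needed here is a choice of pieces that loses nothing. The conductances $\tan\alpha$ that appear below are those of isoradial graphs [11], and the proof of Lemma 2 uses a duality that goes back to Duffin [4].

The results can also be read as a statement about surfaces. Let $0=\ell_0\le\ell_1\le\cdots$ be the eigenvalues of the Laplacian matrix $L$ of a graph $G$. If $G$ has maximum degree at most $d$, then $I-L/d$ is a chain whose entries are multiples of $1/d$. For $d=4$ we obtain

$$\Lambda_k(\Sigma)=\sup_G\ |G|\,\ell_k(G), \tag{4}$$

where $G$ ranges over the graphs of maximum degree at most four that can be drawn on $\Sigma$, and $|G|>k$ is the number of nodes. Thus maximizing a Laplace eigenvalue on a surface is exactly an extremal problem about finite unweighted graphs.

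We turn to the proofs. We write $D(f)=\int|\nabla f|^2$ for the Dirichlet integral, which in two dimensions is unchanged by a conformal change of metric.

Let $G$ be drawn on $\Sigma$, with multiple edges allowed. A *system of cells* for $G$ gives each node $i$ a convex polygon $C_i$ and a measure $m_i$. Either $C_i$ lies on the unit sphere and $m_i$ is area, or $C_i$ lies in the plane and $m_i$ is a measure on its boundary with constant positive density on each side. Each edge at $i$ is assigned its own side of $C_i$, in the cyclic order in which the edges leave $i$. Some sides may be left over. The two sides assigned to an edge must have the same length.

We call $f=(f_1,\ldots,f_n)$, with $f_i\in H^1(C_i)$, *matched* if for every edge $e=ij$ the functions $f_i$ and $f_j$ have the same mean $a_e$ on the two sides assigned to $e$. For any numbers $x_i$ and $x_j$ we then have

$$(x_i-x_j)^2\le2(a_e-x_i)^2+2(a_e-x_j)^2. \tag{5}$$

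We put $D(f)=\sum_iD(f_i)$, $\|f\|^2=\sum_i\int f_i^2\,dm_i$, and $M=\sum_im_i(C_i)$.

**Lemma 1.** *For any system of cells there are $k+1$ matched functions, orthonormal for $\|\cdot\|$, such that every $f$ in their span satisfies*

$$D(f)\le(\Lambda_k/M)\,\|f\|^2.$$

*Proof.* Fix a small $\delta>0$. For each edge, glue its two sides together along the middle fraction $1-\delta$ of their length, in the direction dictated by the drawing. The glued arcs are disjoint, so the result is homeomorphic to a regular neighborhood of $G$ in $\Sigma$. We identify the two by a piecewise smooth bi-Lipschitz map and put any smooth metric on the rest of $\Sigma$. This gives a measurable metric $\gamma$ on $\Sigma$ that is uniformly comparable to a smooth one.

If $m_i$ is a boundary measure, let $m_i^\delta$ be the average of its images under the dilations about an interior point of $C_i$ with ratios in $[1-\delta,1]$. Otherwise let $m_i^\delta=m_i$. Integration along rays shows that

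$$\Bigl|\int f_i^2\,dm_i^\delta-\int f_i^2\,dm_i\Bigr|=O(\sqrt\delta)\,\|f_i\|_{H^1}^2. \tag{6}$$

The measure $\sum_im_i^\delta$ has mass $M$ and a bounded density $\rho$ with respect to $\gamma$.

Approximate $\gamma$ and $\rho$ almost everywhere by uniformly comparable smooth metrics $\gamma_r$ and uniformly bounded smooth functions $\rho_r>0$. The area of $\rho_r\gamma_r$ tends to $M$. Hence the span of its first $k+1$ orthonormal eigenfunctions has Rayleigh quotient at most $\Lambda_k/M+o(1)$.

By conformal invariance and the Poincaré inequality, these eigenfunctions are bounded in $H^1(\Sigma)$. A subsequence converges weakly in $H^1$ and strongly in $L^2$. Orthonormality passes to the limit, and the Dirichlet integral can only decrease. Restricting to the cells, we obtain the required inequality for the measures $m_i^\delta$, with functions whose traces agree on the glued arcs.

Now let $\delta\to0$. By (6) and the Poincaré inequality, the functions stay bounded in $H^1$ of each cell. A subsequence converges weakly in $H^1$ and strongly in $L^2$ of each cell and its boundary. The limits are matched, are orthonormal by (6), and satisfy the inequality. □

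**Lemma 2.** *Let $C$ be a convex polygon inscribed in the unit circle, whose sides $e$ subtend angles $2\alpha_e$ with $0<\alpha_e<\pi/2$ and $\sum_e\alpha_e=\pi$. Let $m$ be the probability measure that is uniform on each side and gives side $e$ mass proportional to $\tan\alpha_e$. If $f\in H^1(C)$ has mean $a_e$ on side $e$, and $x=\int f\,dm$, then*

$$\sum_e2\tan\alpha_e\,(a_e-x)^2\le D(f). \tag{7}$$

*If moreover $\tan\alpha_e\le3\sqrt3$ for all $e$, then*

$$\int f^2\,dm\le x^2+10\,D(f). \tag{8}$$

*Proof.* Call the left side of (7) $S$, and put $J_e=2\tan\alpha_e\,(a_e-x)$. The $J_e$ sum to zero, so there is a function $\psi$ on the corners that increases by $J_e$ along side $e$. Triangulate $C$ by diagonals and extend $\psi$ linearly to each triangle.

In the Dirichlet integral of a linear function on a triangle, each side contributes the squared increment along it times half the cotangent of the opposite angle. The two angles opposite a diagonal add up to $\pi$, so their cotangents cancel. The angle opposite side $e$ is $\alpha_e$. Therefore

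$$D(\psi)=\frac12\sum_eJ_e^2\cot\alpha_e=S.$$

By Stokes's theorem and the Cauchy–Schwarz inequality,

$$S=\sum_ea_eJ_e=\int_{\partial C}f\,d\psi=\int_Cdf\wedge d\psi\le\sqrt{D(f)\,S},$$

which proves (7).

For (8), let $T_e$ be the triangle spanned by side $e$ and the center. Let $c$ and $D_e$ be the mean and the Dirichlet integral of $f$ on $T_e$. The triangle is convex with diameter at most $2$, so $\int_{T_e}(f-c)^2\le(2/\pi)^2D_e$ by the Payne–Weinberger inequality [17]. The divergence theorem for the field $(f(y)-c)^2\,y$ shows that the mean of $(f-c)^2$ on side $e$ equals

$$\frac1{|T_e|}\int_{T_e}\Bigl[(f-c)^2+(f-c)\,y\cdot\nabla f\Bigr]\le\frac{4/\pi^2+2/\pi}{\sin\alpha_e\cos\alpha_e}\,D_e.$$

This bounds the variance of $f$ on that side. Since $\sum_e\tan\alpha_e\ge\pi$ and $1/\cos^2\alpha_e\le28$, we conclude with the help of (7) that

$$\int(f-x)^2\,dm\le\frac1\pi\Bigl[\frac12+28\Bigl(\frac4{\pi^2}+\frac2\pi\Bigr)\Bigr]D(f)\le10\,D(f).\qquad\square$$

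**Lemma 3.** *Let $C$ be a regular $d$-gon on the unit sphere, with $d\ge3$ and inradius $h\in(0,\pi/2)$. There is a constant $c>0$ such that every $f\in H^1(C)$ satisfies*

$$D(f)-2\int_Cf^2\ \ge\ c\,\Bigl[\frac1d\sum_{e=1}^d(a_e-x)^2-x^2\sin^2h\Bigr], \tag{9}$$

*where $a_1,\ldots,a_d$ are the means of $f$ on the sides, $\bar a$ is their average, and $x=\bar a/\cos^2h$.*

*Proof.* Write $Q(f)$ for the left side. The bracket on the right equals

$$\frac1d\sum_e(a_e-\bar a)^2-\bar a^2\tan^2h.$$

Put the center of $C$ at $(0,0,1)$ and the midpoint of the first side at $(\sin h,0,\cos h)$. The coordinate functions $y_1,y_2,y_3$ satisfy $\Delta y_j=-2y_j$. On the first side their outward normal derivatives are the constants $\cos h$, $0$, and $-\sin h$. If $s$ is the side length and $\sigma=(2/s)\sin(s/2)$, then $y_1$ and $y_3$ have means $\sigma\sin h$ and $\sigma\cos h$ there. We take

$$c=(ds/\sigma)\cot h.$$

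By density, we may assume that $f$ is smooth and vanishes near the center. Extend both sides of (9) to Hermitian forms on complex functions. Both are invariant under the rotation $R$ through $2\alpha$, where $\alpha=\pi/d$. So it suffices to treat functions with $f\circ R=e^{2i\beta}f$, where either $\beta=0$ or $\alpha\le|\beta|\le\pi/2$.

Suppose that $\beta=0$, so that all the $a_e$ equal $\bar a$. The function $g=f-\bar a\,y_3/(\sigma\cos h)$ has mean zero on every side. By Green's formula it is $Q$-orthogonal to $y_3$, and

$$Q(y_3)=-ds\,\sigma\sin h\cos h<0.$$

The first nonzero Neumann eigenvalue of a smooth convex domain in the unit sphere is at least $2$ [5]. Exhausting $C$ by such domains shows that $Q\ge0$ on functions with integral zero. Thus $Q$ cannot be negative definite on a two-dimensional space, and so $Q(g)\ge0$. It follows that

$$Q(f)\ge\frac{|\bar a|^2}{\sigma^2\cos^2h}\,Q(y_3)=-c\,|\bar a|^2\tan^2h,$$

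as required.

Suppose next that $\beta\ne0$. Then $\bar a=0$, all the $|a_e|$ are equal, and we must show that $Q(f)\ge c|a_1|^2$. Reflection in the plane $y_2=0$ followed by complex conjugation is an antilinear involution that preserves this class of functions and both forms. We may therefore assume that it fixes $f$. This means that $f=u+iv$, with $u$ even and $v$ odd in $y_2$.

Let $T$ be the part of $C$ between the longitudes $0$ and $\alpha$, and let $Q_T$ be the corresponding part of $Q$. Then $Q(f)=2d\,(Q_T(u)+Q_T(v))$. At longitude $0$ we have $v=0$. At longitude $\alpha$ we have $f=e^{2i\beta}\bar f$, so $v\cos\beta=u\sin\beta$, and hence $|v|\ge|u|\tan\alpha$.

Integration by parts gives

$$Q_T(u)=\int_Ty_1^2\,|\nabla(u/y_1)|^2+\int_{\partial T}u^2\,\frac{\partial_Ny_1}{y_1},$$

where $\partial_N$ is the outward normal derivative. The same identity holds for $v$ with $y_2$ in place of $y_1$, since $v/y_2$ is smooth. We add the two identities and drop the integrals over $T$.

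At longitude $0$ both boundary terms vanish. At longitude $\alpha$ and distance $r$ from the center, the integrands add up to

$$\frac{v^2\cot\alpha-u^2\tan\alpha}{\sin r}\ge0.$$

What remains is the half $E$ of the first side that bounds $T$. By the Cauchy–Schwarz inequality,

$$Q(f)\ge2d\cos h\int_E\frac{u^2}{y_1}\ge2d\cos h\,\frac{\bigl(\int_Eu\bigr)^2}{\int_Ey_1}=c\,|a_1|^2.\qquad\square$$

**Theorem 1.** *Let $d\ge3$. If $P$ is an $n$-state chain on $\Sigma$ of degree at most $d$, with $1\le k<n$ and $n>10\Lambda_k$, then*

$$1-\lambda_{k+1}(P)\le\frac{\kappa_d\,\Lambda_k}{n-10\Lambda_k}.$$

*Proof.* Give the edge $ij$ the angle $\alpha_{ij}=\arctan(P_{ij}/\kappa_d)$. The arctangent is concave and increasing on $[0,\infty)$, and node $i$ has at most $d$ neighbors, so

$$\sum_{j\ne i}\alpha_{ij}\le d\arctan\frac1{d\kappa_d}=\pi.$$

We bring this sum up to $\pi$ by adding further angles of size at most $\pi/4$. Let $C_i$ and $m_i$ be the polygon and measure of Lemma 2 for these angles, taken in the cyclic order of the drawing. Since $P$ is symmetric, they form a system of cells, with $M=n$. All the tangents are at most $1/\kappa_3=3\sqrt3$.

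Take $f$ in the space given by Lemma 1, and set $x_i=\int f_i\,dm_i$. By (8),

$$\|f\|^2\le|x|^2+10\,D(f).$$

Together with Lemma 1, this gives $D(f)\le\Lambda_k|x|^2/(n-10\Lambda_k)$. In particular $x=0$ forces $\|f\|=0$, so the vectors $x$ fill a space of dimension $k+1$. By (5) and (7),

$$x^T(I-P)x=\sum_{i<j}P_{ij}(x_i-x_j)^2\le\kappa_d\sum_i\sum_{e\ni i}2\tan\alpha_e\,(a_e-x_i)^2\le\kappa_d\,D(f).$$

The Courant–Fischer theorem finishes the proof. □

**Theorem 2.** *Let $P$ be an $n$-state chain on $\Sigma$, and let $1\le k<n$. Then (3) holds. Suppose further that the entries of $P$ are multiples of $1/d$. If $d\ge3$ and $\Lambda_k<4\pi n$, then (2) holds. If $d\ge4$, then*

$$1-\lambda_{k+1}(P)\le\kappa_d\,\Lambda_k/n. \tag{10}$$

*Proof.* We begin with (2). Put $\alpha=\pi/d$. The regular spherical $d$-gon of inradius $h$ has area

$$A(h)=2d\,\bigl[\alpha-\arcsin(\sin\alpha\cos h)\bigr],$$

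which increases from $0$ to $2\pi$ as $h$ goes from $0$ to $\pi/2$. Define $h_0$ by $A(h_0)=\Lambda_k/(2n)$. The right side of (2) is then $\cos2h_0$.

Replace each edge $ij$ by $dP_{ij}$ parallel edges, so that every node has at most $d$ edges. Fix $h\in(h_0,\pi/2)$, and let every cell be the regular $d$-gon of inradius $h$. Then $\Lambda_k/M<2$, so each nonzero $f$ in the space given by Lemma 1 has $D(f)-2\|f\|^2<0$.

Let $x_i$ be the number that Lemma 3 attaches to $f_i$. Summing (9) over the cells and using (5), we get

$$x^T(I-P)x\le\frac2d\sum_i\sum_{e\ni i}(a_e-x_i)^2<2\sin^2h\ |x|^2.$$

The inequality is strict, so $x\ne0$, and the vectors $x$ again fill a space of dimension $k+1$. Hence $\lambda_{k+1}(P)\ge\cos2h$. Letting $h$ decrease to $h_0$ proves (2).

Now let $d\ge4$. If $\Lambda_k\ge4\pi n$, the right side of (10) exceeds $2$ and there is nothing to prove. Otherwise consider

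$$\phi(t)=\alpha-\arcsin(t\sin\alpha)-\tfrac12(1-t^2)\tan\alpha\qquad(0\le t\le1).$$

The condition $\phi'(t)\le0$ is equivalent to

$$(1-t^2)\bigl(1-(1+t^2)\sin^2\alpha\bigr)\ge0,$$

which holds because $\sin^2\alpha\le1/2$. Since $\phi(1)=0$, we have $\phi(\cos h_0)\ge0$. This says that $2\sin^2h_0\le2\kappa_dA(h_0)=\kappa_d\Lambda_k/n$, and (10) follows.

Finally, for an arbitrary chain on $\Sigma$, round the off-diagonal entries down to multiples of $1/d$ and move the excess to the diagonal. Applying (10) and letting $d\to\infty$ gives (3). □

**Theorem 3.** *For every closed connected surface $\Sigma$, every $k\ge1$, and $d=3$, $4$, or $6$, the limit (1) holds. The smallest value of $\mu$ among $n$-state chains on $\Sigma$ of degree at most $d$ is $1-(\kappa_d\Lambda_1+o(1))/n$. Formula (4) also holds.*

*Proof.* A smooth metric can be approximated, with bi-Lipschitz constant arbitrarily close to one, by a metric made of finitely many flat triangles. Fix such a polyhedral metric of area one, with $k$th eigenvalue $\nu_k$. For all large $n$ we construct a graph $G_n$ on $\Sigma$, with $n$ nodes and maximum degree at most $d$, such that

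$$\liminf_{n\to\infty}\ n\,\ell_k(G_n)\ge\nu_k\cot(\pi/d). \tag{11}$$

The implied constants below may depend on the metric.

Start with the honeycomb, square, or triangular lattice, according as $d=3$, $4$, or $6$, with edge length $\varepsilon$. Each node is the center of a tile, a regular $d$-gon of area

$$\tau=(d\varepsilon^2/4)\tan(\pi/d).$$

In each flat triangle, draw the part of a generically placed copy of the lattice that lies inside it. Also draw the sides of the triangles, which we call seams. Put a node at each corner and wherever a lattice edge meets a seam. The latter nodes have degree three. All faces are convex, with diameter at most $2\varepsilon$. Replace each corner by a tiny cycle of nodes of degree three.

This graph has $1/\tau+O(1/\varepsilon)$ nodes, and the number of seam edges is of order $1/\varepsilon$. Choose $\varepsilon$ so that $1/\tau=n-B\sqrt n$, with $B$ a large constant. Subdividing each seam edge a bounded number of times then brings the number of nodes to exactly $n$. This is $G_n$.

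Write $p_i$ for the position of node $i$. Every ball of radius $\varepsilon$ contains $O(1)$ nodes, and every point is within $3\varepsilon$ of a node. Two nodes at distance $O(\varepsilon)$ are joined by a path of $O(1)$ edges, which follows the boundaries of the faces between them.

To a vector $x$ we associate the function

$$f=\frac{\sum_ix_i\psi_i}{\sum_i\psi_i},\qquad\psi_i(p)=\max\{0,\ 4\varepsilon-\operatorname{dist}(p,p_i)\}.$$

Let $\omega_i$ be the largest value of $|x_j-x_i|$ over the nodes within $8\varepsilon$ of $p_i$. The properties just listed give

$$|f-x_i|+\varepsilon|\nabla f|=O(\omega_i)\ \text{ within distance }4\varepsilon\text{ of }p_i,\qquad\sum_i\omega_i^2=O(x^TLx). \tag{12}$$

Pass to a subsequence along which $n\ell_k(G_n)$ tends to its lower limit $b$, which is finite by (3). Take orthogonal eigenvectors for $\ell_0,\ldots,\ell_k$, each of squared length $n$. By (12), their associated functions are bounded in $H^1$. We may assume that they converge weakly in $H^1$ and strongly in $L^2$.

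The limits are orthonormal. Indeed, away from the seams the tiles have area $(1+o(1))/n$, so (12) lets us replace averages over nodes by integrals. The nodes within $O(\varepsilon)$ of a seam contribute $o(1)$, by (12) and the $L^2$ convergence, because the area of that region tends to zero.

Fix a linear combination $x$ of the eigenvectors whose coefficients form a unit vector, and let $f$ now denote the same combination of the limits. Let $V$ be a smooth vector field supported away from the seams, and for each edge put

$$t_{ij}=V\Bigl(\frac{p_i+p_j}2\Bigr)\cdot(p_j-p_i).$$

At a lattice node, the vectors $p_j-p_i$ sum to zero and their outer squares sum to $(d\varepsilon^2/2)I$. Therefore

$$\sum_jt_{ij}=\tau\cot(\pi/d)\operatorname{div}V(p_i)+O(\varepsilon^3),\qquad\frac12\sum_jt_{ij}^2=\tau\cot(\pi/d)\,|V(p_i)|^2+O(\varepsilon^3).$$

Summing the inequality $(x_j-x_i)^2\ge2(x_j-x_i)t_{ij}-t_{ij}^2$ over the edges gives

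$$n\,\ell_k(G_n)\ge x^TLx\ge-2\sum_ix_i\sum_jt_{ij}-\frac12\sum_i\sum_jt_{ij}^2.$$

In the limit this becomes

$$b\ge\cot(\pi/d)\int\bigl(2\,\nabla f\cdot V-|V|^2\bigr).$$

Such fields $V$ are dense in $L^2$, so $b\ge\cot(\pi/d)\,D(f)$. This holds for every unit vector $f$ in a space of dimension $k+1$, which proves (11).

The metric can be chosen with $\nu_k$ arbitrarily close to $\Lambda_k$. The chains $P=I-L/d$ on the graphs $G_n$ then give the lower bound in (1), and Theorem 1 gives the upper bound. Formula (4) follows from (10) and (11) with $d=4$.

For the statement about $\mu$, take $k=1$ and replace $P$ by $(1-n^{-1/2})P+n^{-1/2}I$. This multiplies the spectral gap by $1-o(1)$ and makes $\lambda_n\ge-1+2n^{-1/2}$. Hence $\mu=\lambda_2$ for these chains when $n$ is large, while $\mu\ge\lambda_2$ for every chain. □

We have not determined the limit for the remaining degrees. For $d=5$, the theorems place the lower and upper limits in (1) between $\kappa_4\Lambda_k$ and $\kappa_5\Lambda_k$. For $d\ge7$, and for unrestricted degree, they lie between $\Lambda_k/(2\sqrt3)$ and $\Lambda_k/\pi$. In each case the ratio of the two bounds is less than $1.11$.
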